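# Unknown signs, sparse prediction: the bet on sparsity in dense regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse prediction rules often work well for omics data, although the true effects are believed to be dense. Bratsberg, Thoresen and Goeman (2025) studied this in one latent variable model, and suggested that little is lost by using a sparse rule when the coefficients cannot be estimated anyway. We prove a general form of this principle. Suppose that the effects have arbitrary sizes and random signs. Then, for every design and every prediction method based on $n$ observations, there is a linear rule with $O(n/\delta)$ non-zero coefficients whose out-of-sample error is at most $1+\delta$ times that of the method. This holds simultaneously for all effect sizes with bounded signal-to-noise ratio. The bound does not depend on the number of predictors, their correlations or the $\ell_1$-norm of the effects, and its order is optimal. The proof rests on a sharp inequality: a random vector whose signs carry $k$ nats of information can be replaced by one with the same mean, no larger covariance, and at most $2k$ non-zero entries on average. When all effects are small, a random partition of the predictors gives many disjoint, nearly optimal signatures.

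**Keywords:** high-dimensional omics; bet on sparsity; dense effects; mutual information; gene signatures.

## 1 Introduction

In omics research, an outcome is commonly predicted from $p$ molecular measurements on $n\ll p$ subjects. Sparse rules are attractive here, since a small panel of genes is cheap to measure. They are usually justified by the "bet on sparsity" (Hastie et al. 2009): sparse methods do well when the truth is sparse, and no method does well when it is dense. For correlated predictors the second half of this argument fails, because a dense signal can then be predicted very accurately. Moreover, complex traits do appear to be influenced by a very large number of genes (Boyle et al. 2017). It is therefore not obvious that the bet is safe.

Bratsberg et al. (2025) examined the Lasso in a joint latent variable model, where the regression vector is dense but has bounded $\ell_1$-norm. They concluded that good sparse prediction need not reflect sparse biology. In their discussion they go further, and argue that because a dense coefficient vector cannot be estimated, a sparse predictor might as well be used. This raises a question that is not tied to the Lasso or to any one covariance structure. How many variables does a rule need in order to compete with the best possible use of all $p$ variables?

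### 1.1 Sparse rules for dense models

Existing guarantees are of two kinds. First, by Maurey's argument (Pisier 1981), a linear predictor with coefficient vector $\gamma_0$ has an $s$-term approximation with squared error at most $\|\gamma_0\|_1^2/s$. The $\ell_1$-norm also drives the results of Greenshtein and Ritov (2004) and Bratsberg et al. (2025). However, $p$ independent effects of comparable size and total variance one have $\|\gamma_0\|_1^2$ of order $p$, so the bound is empty for $s\ll p$. Such vectors are also far from sparse in Euclidean norm (Gribonval et al. 2012).

Second, there are results on selecting variables for ridge regression. Paul and Drineas (2016) select $O(n/\delta^2)$ variables. They obtain a relative bound on the in-sample risk and, at a general new observation, an additive bound involving the condition number of the design. Related sampling results for kernel ridge regression are given by Bach (2017) and Rudi and Rosasco (2017). These results compare with one particular linear method.

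Choosing a few variables to mimic a full Bayesian model goes back to Lindley (1968), and the resulting procedures work well in practice (Hahn and Carvalho 2015; Piironen et al. 2020). We are not aware of a bound on the number of variables they need that covers general priors and designs. There is also empirical evidence that disjoint and even random gene sets predict about equally well (Ein-Dor et al. 2005; Venet et al. 2011; Neekhra et al. 2025).

### 1.2 An alternative explanation

We show that the number of variables needed is controlled by how much the data reveal about the *signs* of the effects. A sample of size $n$ reveals $O(n)$ nats, whatever the value of $p$. Our basic inequality (Theorem 1) converts each nat into two non-zero coefficients. In this precise sense, bad estimation is what makes sparse prediction possible.

The inequality has three consequences.

- For any sign-symmetric prior, one sparse estimator is within a factor $1+\delta$ of the Bayes error at every new observation (Theorem 2).
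- Without a prior on the effect sizes, but given the covariance of the predictors, every prediction method has a sparse counterpart that is nearly as good for all effect sizes at once (Theorem 3). The method may be ridge regression, partial least squares, a neural network or anything else.
- If all effects are small, the variables can be chosen at random before seeing the data (Theorem 4).

None of these results restricts the correlations between the predictors.

### 1.3 Illustrative example

Suppose that, after seeing the data, a coefficient $\gamma_1$ equals $1$ with probability $0.55$ and $-1$ otherwise. Its mean is $0.1$ and its second moment is $1$. Let $U_1$ equal $10$ with probability $0.01$ and $0$ otherwise. Then $U_1$ has the same two moments. Hence 20000 independent coefficients of this kind can be replaced by about 200 non-zero ones, without changing the expectation of any quadratic loss. This coordinatewise device is familiar from dropout and gradient compression (Wang and Manning 2013; Wangni et al. 2018).

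In regression, however, the coefficients are dependent given the data. The data determine some linear combinations very precisely, and thinning the coefficients separately destroys this precision. As an extreme case, let $\gamma_2=\gamma_1$. Then $\gamma_1-\gamma_2$ has variance zero, whereas separate thinning gives $U_1-U_2$ variance $1.98$.

Our remedy is to treat the coefficients in turn. Each is predicted from the earlier thinned values, and the prediction is kept, suitably rescaled, with probability equal to its uncentered $R^2$. In the example this gives $U_2=U_1$. Sequential compensation of this type is used in network pruning (Hassibi and Stork 1993; Frantar and Alistarh 2023). The point here is that these particular probabilities control the whole covariance matrix, and that their sum is bounded by an entropy.

### 1.4 Outline of the paper

Section 2 defines the model and the sign information. Section 3 contains the main results. Section 4 treats disjoint signatures and lower bounds. All proofs are in the Appendix.

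## 2 Dense model with random signs

Let $X$ be a fixed $n\times p$ design matrix with columns $X_j$. A random design is handled by conditioning. Unless stated otherwise, the model is

$$
\mathbf y=X\gamma_0+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\qquad \gamma_0=\eta+\tau\circ\xi. \tag{1}
$$

Here $\circ$ is the entrywise product, $\eta\in\mathbb R^p$ is a structured component, and $\tau\in[0,\infty)^p$ holds the sizes of the diffuse effects. The sign vector $\xi$ is uniform on $\{-1,1\}^p$. When $\tau$ is random, $\tau$, $\xi$ and $\epsilon$ are independent and $\mathrm E\|\tau\|_2^2<\infty$.

With $\eta=0$ and random $\tau$, model (1) covers every square-integrable prior that is invariant under sign changes of the coordinates. Examples are the Gaussian, Laplace and spike-and-slab priors, and the priors of genomic prediction (Meuwissen et al. 2001). The sizes may be dependent and may reflect any annotation of the genes.

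With $\tau=0$, it covers the Gaussian joint latent variable model $y=\beta^T\mathbf f+\epsilon$, $\mathbf x=A^T\mathbf f+\mathbf e$, where $\operatorname{Cov}(\mathbf e)=\Psi$. There $\eta=(A^TA+\Psi)^{-1}A^T\beta$, and the noise variance in (1) is $\operatorname{Var}(y\mid\mathbf x)$. If the eigenvalues of $\Psi$ are bounded away from zero and infinity and $AA^T/p$ has a non-singular limit, then $\|\eta\|_1=O(1)$ (Bratsberg et al. 2025, Proposition 1). Having both components allows latent pathways or core genes together with many small direct effects.

A *prediction method* is any measurable function $h(\mathbf x)=h(\mathbf x;\mathbf y)$ of a new observation and the data. Let $\mathbf x$ be independent of everything else, with $\Sigma=\mathrm E\,\mathbf x\mathbf x^T$. The excess prediction error is

$$
\mathrm{PE}(h)=\mathrm E\{h(\mathbf x)-\mathbf x^T\gamma_0\}^2,
$$

where the expectation includes the signs. Estimators may be randomized. For the linear rule $\mathbf x^T\hat\gamma$ we have $\mathrm{PE}(\hat\gamma)=\mathrm E\|\hat\gamma-\gamma_0\|_\Sigma^2$, where $\|u\|_\Sigma^2=u^T\Sigma u$. We write $\|u\|_0$ for the number of non-zero entries and $\preceq$ for the positive semidefinite order. Some results use the following conditions.

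- **A.1** $\|X_j\|_2^2\le n$ and $\Sigma_{jj}\le1$ for all $j$, and $\Sigma$ is non-singular.
- **A.2** The parameter $\theta=(\eta,\tau,\sigma)$ is non-random and lies in $\Theta=\{\|\eta\|_1^2+\|\tau\|_2^2\le b^2,\ \sigma\ge\sigma_0\}$, for given $b,\sigma_0>0$.

The inequalities in A.1 only fix the scale of the variables. Condition A.2 bounds the signal-to-noise ratio, and allows $\|\gamma_0\|_1$ to be as large as $b\sqrt p$.

Let $H$ denote entropy, in natural logarithms. For a random vector $\gamma=\tau\circ\xi$ with *any* joint distribution of sizes and signs, define its **sign information** as

$$
k(\gamma)=p\log2-H(\xi\mid\tau).
$$

Every random vector has this form, if zero entries are given independent fair signs. In model (1) with $\eta=0$, the prior has no sign information. The average sign information of the posterior is the conditional mutual information

$$
\mathcal I=p\log 2-H(\xi\mid\tau,\mathbf y)=I(\xi;\mathbf y\mid\tau).
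$$

This definition makes sense for any type of outcome. The following standard bounds show that $\mathcal I$ does not grow with $p$.

**Proposition 1.** *Let $\eta=0$ and $\Lambda=\operatorname{diag}(\mathrm E\tau_1^2,\dots,\mathrm E\tau_p^2)$. Under (1) and A.1,*

$$
2\mathcal I\le\log\det(I_n+\sigma^{-2}X\Lambda X^T)\le n\log\left(1+\frac{\mathrm E\|\tau\|_2^2}{\sigma^2}\right).
$$

*For $n$ binary outcomes from any model, $2\mathcal I\le 2n\log2$.*

## 3 Sparse prediction under the dense model

Call a random vector $U$ a **surrogate** for $\gamma$ if

$$
\mathrm EU=\mathrm E\gamma\qquad\text{and}\qquad\operatorname{Cov}(U)\preceq\operatorname{Cov}(\gamma).
$$

A surrogate is at least as good as $\gamma$, in expectation, for every convex quadratic loss.

**Theorem 1.** *Every square-integrable random vector $\gamma$ has a surrogate $U$ with*

$$
\mathrm E\|U\|_0\le 2k(\gamma).
$$

*The constant $2$ cannot be reduced.*

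**Remark 1.** Conversely, every $U$ satisfies $k(U)\le(\log2)\,\mathrm E\|U\|_0$. Let $s_*$ and $k_*$ be the infima of the expected support size and of the sign information over all surrogates for $\gamma$. Then $k_*/\log 2\le s_*\le2k_*$. For quadratic losses, sparsity and sign information are thus equivalent.

We first apply the theorem to posterior distributions. The outcome model need not be Gaussian.

**Theorem 2.** *Let $\gamma_0$ have any square-integrable sign-symmetric prior, and let the distribution of $\mathbf y$ depend on $\gamma_0$ only through $X\gamma_0$. For every integer $L\ge1$ there is an estimator $\hat\gamma$ with $\mathrm E\|\hat\gamma\|_0\le Ls$ such that*

$$
\mathrm E(x^T\hat\gamma-x^T\gamma_0)^2\le\left(1+\frac1L\right)\mathrm E\{h(x)-x^T\gamma_0\}^2 \tag{2}
$$

*for every $x\in\mathbb R^p$ and every prediction method $h$. One can take*

*(a) $s=2\mathcal I$, for every such prior;*

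*(b) $s=2n$, if the prior is a mixture of centered Gaussian distributions with diagonal covariance matrices;*

*(c) $s=6n$, if the prior is a mixture of distributions with independent, symmetric and unimodal coordinates.*

**Remark 2.** The estimator does not depend on $\Sigma$, so (2) remains valid when the rule is transferred to another population. As an example, let $n=100$ and $\mathrm E\|\tau\|_2^2/\sigma^2=3/7$, so that standardized predictors explain 30% of the variance. By (a), 357 variables on average suffice to come within 10% of the smallest possible excess error, whether $p$ is $10^4$ or $10^7$. Fewer suffice when the eigenvalues of $X\Lambda X^T$ decay quickly.

**Remark 3.** Parts (b) and (c) hold even without noise. This needs some condition on the prior. If $n=1$, $X=(1,\dots,1)$, $\tau_j=2^{-j}$ and $\sigma=0$, then the data determine $\gamma_0$, and (2) forces $\hat\gamma=\gamma_0$.

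In practice the distribution of the effect sizes is unknown, and the bet on sparsity concerns exactly this uncertainty. Our main result removes the prior on the sizes. We write $\mathrm{PE}_\theta$ for the error at the parameter $\theta$.

**Theorem 3.** *Assume (1), A.1 and A.2. Let $h$ be any prediction method with finite error on $\Theta$, and let $0<\delta\le1$. There is an estimator $\hat\gamma$, which may depend on $h$, $X$ and $\Sigma$ but not on $\theta$, such that with probability one*

$$
\|\hat\gamma\|_0\le\frac6\delta\left\{n+\frac{(\|\mathbf y\|_2+b\sqrt n)^2}{\sigma_0^2}\right\}, \tag{3}
$$

*and such that, for every $\theta\in\Theta$,*

$$
\mathrm{PE}_\theta(\hat\gamma)\le(1+\delta)\,\mathrm{PE}_\theta(h)+\frac{\delta\|\eta\|_1^2}{n}. \tag{4}
$$

Since $\mathrm E\|\mathbf y\|_2^2\le n(b^2+\sigma^2)$, the bound (3) is of order $n/\delta$ when $b/\sigma_0$ and $\sigma/\sigma_0$ are bounded. For $\eta=0$, the comparison (4) is purely multiplicative. Thus, whatever rates of convergence $h$ attains over sparse or dense effect sizes, a single rule with $O(n)$ variables attains all of them. In the joint latent variable model the extra term is $O(\delta/n)$.

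**Remark 4.** Theorem 2 uses the prior but not $\Sigma$, and Theorem 3 uses $\Sigma$ but no prior. One cannot dispense with both. Let $n=1$, $X=(1,\dots,1)$ and $\eta=0$, and let $\tau$ and the new observation both equal the $j$th unit vector. The method $h(x)=y\sum_ix_i$ has error $\sigma^2$ for every $j$. The distribution of $y$ does not depend on $j$, so an estimator with $s$ non-zero entries on average has error at least $1-s/p$ for some $j$.

**Remark 5.** The average over signs cannot be replaced by a guarantee for each sign pattern. Take one latent variable, with $\beta=1$, $\Psi=I$ and all loadings equal to $a=p^{-1/4}$. Then $\|\gamma_0\|_2\le1/2$, but every rule based on $s$ variables has excess error at least

$$
(1+sa^2)^{-1}-(1+pa^2)^{-1}.
$$

This tends to one if $s=o(\sqrt p)$, whereas a multiple of the average of all predictors has excess error zero. The bet can therefore be lost when the signs are aligned with a weak factor.

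## 4 Disjoint signatures and lower bounds

Ein-Dor et al. (2005) found several disjoint gene sets of similar prognostic value. Bratsberg et al. (2025) observed the same after repeatedly removing the variables chosen by the Lasso. The next result shows that this occurs for every design when the effects are individually small.

**Theorem 4.** *Assume (1) and A.1, with $\eta=0$ and any prior on $\tau$. Put*

$$
\rho=\max_{j:\,\mathrm E\tau_j^2>0}\frac{n\,\mathrm E\tau_j^4}{\sigma^2\,\mathrm E\tau_j^2},
$$

*and let $N\le1/\rho$ be a positive integer. Assign each variable to one of $N$ groups, uniformly and independently of everything else. For each group there is an estimator, supported on that group, that satisfies (2) with $1+N\rho$ in place of $1+1/L$. The expectation includes the assignment.*

For independent $\mathcal N(0,v/p)$ effects, $\rho=3nv/(p\sigma^2)$. The variables then split into $p/s$ disjoint signatures of expected size $s\ge 3nv/\sigma^2$. Each is within a factor $1+3nv/(s\sigma^2)$ of the best method that uses all variables. The coefficients are computed from the full training data, but only the signature has to be measured on a new subject.

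We now show that the trade-off between size and accuracy is optimal. Let $p=nM$, split the variables into $n$ blocks of size $M$, and let $D$ be the $n\times p$ matrix whose $i$th row is the indicator of block $i$. Let $\mathrm{PE}^*$ be the error of the posterior mean.

**Proposition 2.** *Let $\hat\gamma$ be any estimator with $\mathrm E\|\hat\gamma\|_0\le s$.*

*(a) In model (1), let $X=\sqrt nD$, $\Sigma=I$, $\eta=0$, $\tau_j=p^{-1/2}$ and $\sigma=1$. If $s=p/48$, then*

$$
\frac{\mathrm{PE}(\hat\gamma)}{\mathrm{PE}^*}\ge1+\frac n{192s}.
$$

*(b) Let $X=D$, $\gamma_0\sim\mathcal N(0,I/M)$ and $\Sigma=\sqrt{n/s}\,D^TD+I$, and let the outcomes be $y_i=\operatorname{sign}\{(X\gamma_0)_i+\epsilon_i\}$. Then*

$$
\frac{\mathrm{PE}(\hat\gamma)}{\mathrm{PE}^*}\ge1+\frac2{\pi(1+\sigma^2)}\left\{\frac n{(\sqrt n+\sqrt s)^2}-\frac2M\right\},\qquad 2\mathcal I\le\frac{2n}{\pi\sigma^2}\left(1+\frac2{\sigma^2}\right).
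$$

Part (a) shows that the order $n/\delta$ in Theorem 3 is necessary. In part (b), let $M$, then $s$, then $\sigma$ become large. The relative loss is then at least $(1-o(1))\,2\mathcal I/s$, so the constant $2$ in Theorem 2(a) is optimal, even when $\Sigma$ is known. The covariance matrix in this extremal example is that of a latent variable model.

## 5 Discussion

When the directions of the effects are unknown in advance, a rule with $O(n)$ variables can compete with any method. This follows from the limited information in $n$ outcomes, and it holds equally whether ten genes or all genes affect the outcome. The existence of an accurate rule of this size is therefore no evidence that few genes matter. Theorem 4 adds that, for small effects, a random set of genes already supports such a rule. The warning of Bratsberg et al. (2025) thus applies well beyond the latent variable model.

The rules constructed here are not Lasso solutions. By Proposition 2, no rule limited to $n$ variables can come arbitrarily close to the optimum in every problem. The estimators in Theorems 2(a) and 4 are explicit once posterior moments and draws are available, although these can be hard to compute. Theorems 2(b), 2(c) and 3 are existence results, and finding efficient versions of them is an open problem. Finally, all guarantees concern the squared error of the linear predictor, relative to the error that cannot be avoided. They are most informative when a substantial part of the signal can be learned.

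## A Proofs for Sections 2 and 3

We use two facts repeatedly. First, **surrogates can be mixed**: if $U$ is a surrogate for $\gamma$ conditionally on some variable, then it is one unconditionally. This is the law of total covariance.

Second, a sign with mean $\mu$ and entropy $H$ satisfies $\mu^2\le2(\log2-H)$, by Pinsker's inequality. Let $\xi$ be any random sign vector, let $W$ be any random element, and put $\mu_j=\mathrm E[\xi_j\mid W,\xi_1,\dots,\xi_{j-1}]$. The chain rule for entropy gives

$$
\sum_{j=1}^p\mathrm E\mu_j^2\le2\{p\log2-H(\xi\mid W)\}. \tag{5}
$$

This use of entropy is well known; compare Impagliazzo et al. (2014).

### A.1 Proof of Proposition 1

Using differential entropy, $\mathcal I\le I(\tau,\xi;\mathbf y)=H(\mathbf y)-H(\epsilon)$. We have $\operatorname{Cov}(\mathbf y)=\sigma^2I_n+X\Lambda X^T$, and the Gaussian distribution maximizes entropy for a given covariance. This gives the first inequality. The second follows from the arithmetic–geometric mean inequality and $\operatorname{tr}(X\Lambda X^T)\le n\operatorname{tr}\Lambda$. For binary outcomes, $\mathcal I\le H(\mathbf y)\le n\log2$. ∎

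### A.2 Proof of Theorem 1

We give the construction in a form that also serves for Theorem 4. Let $\gamma$ be square-integrable, let $W$ be a random element, and put $\bar\gamma=\mathrm E[\gamma\mid W]$. Define

$$
\ell_j(u)=\bar\gamma_j+\sum_{i<j}c_{ji}(u_i-\bar\gamma_i),\qquad r_j=\frac{\mathrm E\,\ell_j(\gamma)^2}{\mathrm E\gamma_j^2},
$$

where the non-random $c_{ji}$ minimize $\mathrm E\{\gamma_j-\ell_j(\gamma)\}^2$, and $0/0=0$. We take the minimizer of least norm, so that it is a measurable function of the moments.

The residual $\gamma_j-\ell_j(\gamma)$ has mean zero given $W$. By the normal equations, it is orthogonal to $\gamma_i-\bar\gamma_i$ for $i<j$. Thus $\ell_j(\gamma)$ is the orthogonal projection of $\gamma_j$ on the span of $L^2(W)$ and $\gamma_1,\dots,\gamma_{j-1}$. In particular, $0\le r_j\le1$.

**Lemma 1.** *Let $0<\delta\le1$ and $r_j/\delta\le q_j\le1$. Let $B_j\sim\mathrm{Bernoulli}(q_j)$ be independent of each other and of $(\gamma,W)$. Define recursively*

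$$
U_j=\frac{B_j}{q_j}\,\ell_j(U),\qquad j=1,\dots,p,
$$

*with $U_j=0$ if $q_j=0$. Then $\mathrm E[U\mid W]=\bar\gamma$ and*

$$
\mathrm E(U-\bar\gamma)(U-\bar\gamma)^T\preceq\delta\,\mathrm E(\gamma-\bar\gamma)(\gamma-\bar\gamma)^T.
$$

*Proof.* Put $\zeta_j=\gamma_j-\ell_j(\gamma)$ and $\zeta_j'=U_j-\ell_j(U)$. Solving these triangular systems gives

$$
\gamma-\bar\gamma=T\zeta,\qquad U-\bar\gamma=T\zeta',
$$

with the same non-random unit lower triangular matrix $T$. By the projection property, the $\zeta_j$ are orthogonal to each other and to $L^2(W)$, and $d_j:=\mathrm E\zeta_j^2=(1-r_j)\mathrm E\gamma_j^2$.

We show by induction that

$$
\mathrm E[\zeta_j'\mid W,B_1,\dots,B_{j-1}]=0,\qquad d_j':=\mathrm E(\zeta_j')^2\le\delta d_j.
$$

Suppose this holds for all $i<j$. Since $\ell_j(U)=\bar\gamma_j+\sum_{i<j}T_{ji}\zeta_i'$ is a sum of orthogonal terms, and likewise for $\ell_j(\gamma)$,

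$$
\mathrm E\,\ell_j(U)^2=\mathrm E\bar\gamma_j^2+\sum_{i<j}T_{ji}^2d_i'\le\mathrm E\bar\gamma_j^2+\sum_{i<j}T_{ji}^2d_i=r_j\,\mathrm E\gamma_j^2.
$$

If $q_j=0$, then $r_j=0$, so $\ell_j(U)=0$ and $\zeta'_j=0$ almost surely. Otherwise $\zeta_j'=(B_j/q_j-1)\ell_j(U)$. This has conditional mean zero, and

$$
d_j'\le\left(\frac1{q_j}-1\right)r_j\,\mathrm E\gamma_j^2\le(\delta-r_j)\,\mathrm E\gamma_j^2\le\delta d_j.
$$

This completes the induction. The $\zeta_j'$ are therefore orthogonal and centered given $W$. The two matrices in the statement are $T\operatorname{diag}(d')T^T$ and $\delta\,T\operatorname{diag}(d)T^T$, and the lemma follows. ∎

Now let $\gamma=\tau\circ\xi$. Conditionally on $\tau$, apply Lemma 1 to $\xi$, with trivial $W$, $\delta=1$ and $q_j=r_j$. This gives a conditional surrogate $\tilde\xi$ with expected support size at most $\sum_jr_j$. By mixing, $U=\tau\circ\tilde\xi$ is a surrogate for $\gamma$.

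Let $\mu_j=\mathrm E[\xi_j\mid\tau,\xi_1,\dots,\xi_{j-1}]$. Given $\tau$, the variable $\ell_j(\xi)$ is the projection of $\xi_j$ on the affine functions of $\xi_1,\dots,\xi_{j-1}$, while $\mu_j$ is its projection on all functions of these signs. As $\xi_j^2=1$, we get $r_j\le\mathrm E[\mu_j^2\mid\tau]$. Hence (5) yields $\mathrm E\|U\|_0\le2k(\gamma)$.

For sharpness, let $\gamma$ be a single sign with mean $a$. By the Cauchy–Schwarz inequality, any surrogate has $\mathrm P(U\ne0)\ge(\mathrm EU)^2/\mathrm EU^2\ge a^2$. On the other hand,

$$
2k(\gamma)=\sum_{l\ge1}\frac{a^{2l}}{l(2l-1)}\le a^2+a^4. \tag{6}
$$

Let $a\to0$. ∎

### A.3 Proof of Theorem 2

Parts (b) and (c) need a second way of finding sparse surrogates. The first step of its proof uses the identities of volume sampling (Deshpande et al. 2006; Dereziński et al. 2020).

**Lemma 2.** *Let $\gamma$ and $Z$ be square-integrable random vectors on a common probability space, with $\mathrm EZ=0$ and $\mathrm EZZ^T=I$. Then $\gamma$ has a surrogate $U$ with $\mathrm E\|U\|_0\le\kappa:=\mathrm E\|Z-\gamma\|_2^2$.*

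*Proof. Step 1.* We show that, for every invertible $p\times p$ matrix $V$ and every $z\in\mathbb R^p$,

$$
\min_u\{\|z-Vu\|_2^2+\|u\|_0\}\le\mathrm E\|z-V\gamma\|_2^2+\kappa. \tag{7}
$$

Put $G=V^TV$. The principal minors $\det G_S$ sum to $\det(I+G)=\det(I+VV^T)$. Draw $S\subset\{1,\dots,p\}$ with probability $\det G_S/\det(I+G)$. Differentiating $\log\det(I+tG)$ at $t=1$ gives $\mathrm E|S|=\operatorname{tr}\{G(I+G)^{-1}\}$.

Let $\Delta_S$ be the distance from $z$ to the span of the columns $V_S$. The Gram determinant of $(V_S,z)$ equals $\Delta_S^2\det G_S$. Summing over $S$ gives

$$
\mathrm E\Delta_S^2=\frac{\det(I+VV^T+zz^T)-\det(I+VV^T)}{\det(I+VV^T)}=z^T(I+VV^T)^{-1}z.
$$

With $\bar\gamma=\mathrm E\gamma$, we bound these two expectations by

$$
\mathrm E\Delta_S^2=\min_w\{\|z-Vw\|_2^2+\|w\|_2^2\}\le\|z-V\bar\gamma\|_2^2+\|\bar\gamma\|_2^2
$$

and

$$
\begin{aligned}
\mathrm E|S|&=\mathrm E\,Z^TG(I+G)^{-1}Z=\mathrm E\min_w\{\|Vw\|_2^2+\|Z-w\|_2^2\}\\
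&\le\mathrm E\|V(\gamma-\bar\gamma)\|_2^2+\mathrm E\|Z-\gamma+\bar\gamma\|_2^2.
\end{aligned}
$$

The last term equals $\kappa-\|\bar\gamma\|_2^2$. The left side of (7) is at most $\mathrm E(\Delta_S^2+|S|)$, so adding the two bounds proves (7).

*Step 2.* Let $\mathcal K$ be the set of triples $(v,Q,t)$, with $Q$ symmetric, for which some random vector $U$ has $\mathrm EU=v$, $\mathrm EUU^T\preceq Q$ and $\mathrm E\|U\|_0\le t$. This set is convex.

It is also closed. Along a convergent sequence of triples, the corresponding vectors have bounded second moments, so they are tight and uniformly integrable. A weak limit has the limiting mean. It satisfies the two inequalities because $u\mapsto(x^Tu)^2$ and $u\mapsto\|u\|_0$ are non-negative and lower semicontinuous.

Suppose that $(\bar\gamma,\mathrm E\gamma\gamma^T,\kappa)\notin\mathcal K$. Separate this point strictly from $\mathcal K$, and evaluate the separating functional at the points $(u,uu^T,\|u\|_0)\in\mathcal K$. This gives $a$, $G$ and $c$ with

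$$
\inf_u\{a^Tu+u^TGu+c\|u\|_0\}>\mathrm E(a^T\gamma+\gamma^TG\gamma)+c\kappa.
$$

Since $Q$ and $t$ can be increased within $\mathcal K$, we have $G\succeq0$ and $c\ge0$. The strict inequality survives a small increase of $G$ and $c$. After rescaling, we may therefore assume that $G$ is positive definite and $c=1$. Completing the square, with $V=G^{1/2}$ and $z=-G^{-1/2}a/2$, contradicts (7). ∎

The compactness argument in Step 2 also shows that the set of admissible laws of $U$ is compact and depends upper semicontinuously on the triple. The Kuratowski–Ryll-Nardzewski theorem then provides a measurable choice, so Lemma 2 can be applied to conditional distributions.

**Reduction.** It suffices to find a surrogate $U$ for the posterior distribution of $\gamma_0$, for almost every $\mathbf y$, with $\mathrm E\|U\|_0\le s$ overall. Indeed, let $\hat\gamma$ be the average of $L$ copies of $U$, drawn independently of each other and of $\gamma_0$ given $\mathbf y$. Then $\mathrm E\|\hat\gamma\|_0\le Ls$, and

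$$
\mathrm E[(x^T\hat\gamma-x^T\gamma_0)^2\mid\mathbf y]=\frac{\operatorname{Var}(x^TU\mid\mathbf y)}L+\operatorname{Var}(x^T\gamma_0\mid\mathbf y)\le\left(1+\frac1L\right)\operatorname{Var}(x^T\gamma_0\mid\mathbf y).
$$

No method has conditional error below the posterior variance, so (2) follows.

**Part (a).** Apply Theorem 1 to the posterior, whose sign information has expectation $\mathcal I$.

**Preparation for (b) and (c).** Write $\gamma_0=\omega\circ\zeta$, where $\omega$ is a random vector of scales, independent of $\zeta$. In case (b), $\zeta\sim\mathcal N(0,I)$. In case (c), $\zeta$ is uniform on $[-1,1]^p$, because a symmetric unimodal distribution is a mixture of centered uniform distributions (Khinchine's theorem).

Let $P$ be the orthogonal projection on the row space of $X\operatorname{diag}(\omega)$, let $d\le n$ be its rank, and put $w=P\zeta$. Since $X\gamma_0$ is a function of $(\omega,w)$, the data are independent of $\gamma_0$ given $(\omega,w)$. Draw $(\omega,w)$ from its posterior, and then draw a surrogate $\tilde\zeta$ for the law of $\zeta$ given $(\omega,w)$. By mixing, $\omega\circ\tilde\zeta$ is a surrogate for the posterior of $\gamma_0$. Averaged over the data, the drawn pair has its prior distribution. We may thus fix $\omega$ and bound $\mathrm E\|\tilde\zeta\|_0$ under the prior law of $w$.

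**Part (b).** Let $Z=(I-P)\zeta+Pg$, with an independent $g\sim\mathcal N(0,I)$. Given $w$, this is a standard Gaussian vector. Lemma 2 gives $\mathrm E\|\tilde\zeta\|_0\le\mathrm E\|P(g-\zeta)\|_2^2=2d$.

**Part (c).** Use the binary expansion $\zeta=\sum_{l\ge1}2^{-l}\xi^{(l)}$, where the $\xi^{(l)}$ are independent uniform sign vectors. If $d\ge1$, then $w$ has a bounded, compactly supported density on the range of $P$, and hence finite differential entropy. Given $\xi^{(1)},\dots,\xi^{(l)}$, it is distributed as a translate of $2^{-l}w$. Therefore

$$
I(\xi^{(1)},\dots,\xi^{(l)};w)=ld\log2,
$$

which is also true for $d=0$. Taking differences in $l$ gives

$$
H(\xi^{(l)}\mid w,\xi^{(1)},\dots,\xi^{(l-1)})=(p-d)\log2.
$$

Order the signs $\xi^{(l)}_j$ lexicographically in $(l,j)$. Let $\mu^{(l)}_j$ be the conditional mean of $\xi^{(l)}_j$ given $w$ and all earlier signs. By (5),

$$
\mathrm E\|\mu^{(l)}\|_2^2\le2d\log2\qquad\text{for every }l.
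$$

With independent standard Gaussian vectors $g^{(l)}$, set

$$
Z^{(l)}=\xi^{(l)}-\mu^{(l)}+\mu^{(l)}\circ g^{(l)},\qquad Z=\sqrt3\sum_{l\ge1}2^{-l}Z^{(l)}.
$$

Given $w$, the entries $Z^{(l)}_j$ are martingale differences with conditional variance one. Since $3\sum_l4^{-l}=1$, we have $\mathrm E[Z\mid w]=0$ and $\mathrm E[ZZ^T\mid w]=I$. Independence of the $g^{(l)}$ and Minkowski's inequality give

$$
\mathrm E\|Z-\sqrt3\zeta\|_2^2=3\,\mathrm E\Big\|\sum_l2^{-l}\mu^{(l)}\Big\|_2^2+3\sum_l4^{-l}\,\mathrm E\|\mu^{(l)}\|_2^2\le8d\log2\le6n.
$$

Apply Lemma 2 to $\sqrt3\zeta$ given $w$, and divide the surrogate by $\sqrt3$. ∎

### A.4 Proof of Theorem 3

Let $s(\mathbf y)$ be the expression in braces in (3), let $\mathcal D$ be the set of randomized estimators satisfying (3), and let $c_\theta$ be the right side of (4). We first prove (4) on average over any finitely supported prior. We then remove the prior by a minimax argument in the manner of Le Cam (1955).

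*Step 1: a finitely supported prior.* Let $\theta$ have a prior $\alpha$ with finite support in $\Theta$. Given $\theta$ and $\mathbf y$, the posterior of $\xi$ has density $e^{-Q}/\mathrm E_0e^{-Q}$ with respect to the uniform distribution. Here $\mathrm E_0$ is the uniform average and

$$
Q(\xi)=\frac{\|\mathbf y-X\eta-X(\tau\circ\xi)\|_2^2}{2\sigma^2}\ge0.
$$

The sign information $k$ of this posterior is the posterior mean of the log density. By Jensen's inequality,

$$
2k\le-2\log\mathrm E_0e^{-Q}\le2\mathrm E_0Q=\frac{\|\mathbf y-X\eta\|_2^2+\sum_j\tau_j^2\|X_j\|_2^2}{\sigma^2}\le\frac{(\|\mathbf y\|_2+b\sqrt n)^2}{\sigma_0^2}.
$$

The last step uses $\|X\eta\|_2\le\sqrt n\|\eta\|_1$, together with A.1 and A.2. This bound holds for every $\mathbf y$ and does not depend on $\alpha$.

Given $\mathbf y$, draw $\theta$ from its posterior. Let $\tilde\xi$ be the surrogate from Theorem 1 for the law of $\xi$ given $(\theta,\mathbf y)$. Independently, let $\tilde\eta$ be Maurey's approximation of $\eta$. That is, $\tilde\eta$ is the average of $n$ independent vectors, each equal to $\|\eta\|_1\operatorname{sign}(\eta_j)$ times the $j$th unit vector with probability $|\eta_j|/\|\eta\|_1$. If $\eta=0$, put $\tilde\eta=0$. Given $\theta$, this vector has mean $\eta$, and $\mathrm E\|\tilde\eta-\eta\|_\Sigma^2\le\|\eta\|_1^2/n$.

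Put $U=\tilde\eta+\tau\circ\tilde\xi$ and $\bar\gamma=\mathrm E[\gamma_0\mid\mathbf y]$. Then $\mathrm E[U\mid\mathbf y]=\bar\gamma$ and $\mathrm E[\|U\|_0\mid\mathbf y]\le s(\mathbf y)$. By the law of total covariance,

$$
\mathrm E[\|U-\bar\gamma\|_\Sigma^2\mid\mathbf y]\le v(\mathbf y):=\mathrm E\left[\|\gamma_0-\bar\gamma\|_\Sigma^2+\frac{\|\eta\|_1^2}n\,\middle|\,\mathbf y\right].
$$

Let $\bar U$ be the average of $L=\lceil2/\delta\rceil\le3/\delta$ conditionally independent copies of $U$. By Markov's inequality, the event $\|\bar U\|_0\le2Ls(\mathbf y)$ has conditional probability at least $1/2$. Draw $\hat\gamma$ from the law of $\bar U$ given $\mathbf y$ and this event. Then $\hat\gamma\in\mathcal D$ and

$$
\mathrm E[\|\hat\gamma-\bar\gamma\|_\Sigma^2\mid\mathbf y]\le\frac{2v(\mathbf y)}L\le\delta v(\mathbf y).
$$

The vectors $\hat\gamma$ and $\gamma_0$ are independent given $\mathbf y$, and $\mathbf x^T\bar\gamma$ minimizes the average error over all methods. Hence

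$$
\sum_\theta\alpha_\theta\mathrm{PE}_\theta(\hat\gamma)\le(1+\delta)\,\mathrm E\|\gamma_0-\bar\gamma\|_\Sigma^2+\frac{\delta\,\mathrm E\|\eta\|_1^2}n\le\sum_\theta\alpha_\theta c_\theta. \tag{8}
$$

*Step 2: finitely many parameters.* Fix a finite set $F\subset\Theta$ and $t>0$. We claim that some $\hat\gamma\in\mathcal D$ has $\mathrm{PE}_\theta(\hat\gamma)\le c_\theta+t$ for all $\theta\in F$.

Let $\mathcal R\subset\mathbb R^F$ be the set of finite risk vectors $(\mathrm{PE}_\theta(\hat\gamma))_{\theta\in F}$ with $\hat\gamma\in\mathcal D$. It is non-empty, and it is convex because estimators can be randomized. If the claim fails, $\mathcal R$ is disjoint from the open orthant $\{r:r_\theta<c_\theta+t\text{ for all }\theta\in F\}$. Separation then gives a probability vector $\alpha$ with $\alpha^Tr\ge\alpha^Tc+t$ for all $r\in\mathcal R$.

For $0<u<1$, let $\alpha'$ be the mixture of $\alpha$ and the uniform distribution on $F$, with weights $1-u$ and $u$. Since $\alpha'$ has full support, (8) provides $r\in\mathcal R$ with $\alpha'^Tr\le\alpha'^Tc$. Thus

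$$
(1-u)(\alpha^Tc+t)\le(1-u)\,\alpha^Tr\le\alpha'^Tr\le\alpha'^Tc.
$$

Letting $u\to0$ gives a contradiction.

*Step 3: all parameters.* Let $\theta_0=(0,0,\sigma_0)\in\Theta$, and let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_n)$. Identify an estimator with the joint law $\nu$ of $(\mathbf y,\hat\gamma)$ under $\theta_0$. Then $\mathcal D$ consists of the laws that have first marginal $\phi_{\sigma_0}$ and are concentrated on the closed set $\{(y,u):\|u\|_0\le6s(y)/\delta\}$. It is therefore weakly closed. Moreover,

$$
\mathrm{PE}_\theta(\nu)=\int2^{-p}\sum_\xi\frac{\phi_\sigma\{y-X(\eta+\tau\circ\xi)\}}{\phi_{\sigma_0}(y)}\,\|u-\eta-\tau\circ\xi\|_\Sigma^2\;\nu(dy,du).
$$

The integrand is continuous and non-negative, so $\mathrm{PE}_\theta$ is weakly lower semicontinuous.

For finite $F\ni\theta_0$ and $t>0$, consider the closed set

$$
\mathcal D(F,t)=\{\nu\in\mathcal D:\mathrm{PE}_\theta(\nu)\le c_\theta+t\text{ for all }\theta\in F\}.
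$$

It is tight, because $\mathrm{PE}_{\theta_0}(\nu)=\int\|u\|_\Sigma^2\,d\nu$ and $\Sigma$ is non-singular. Hence it is compact. By Step 2, these sets have the finite intersection property, so they have a common element. Its conditional distribution given $y$ is an estimator satisfying (4). It satisfies (3) almost surely under every $\theta$, since all the laws of $\mathbf y$ are equivalent. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4

We use Lemma 1 with $\gamma=\gamma_0$ and $W=\mathbf y$. Let $\xi_{-j}$ denote all signs but the $j$th, and put $\mu_j=\mathrm E[\xi_j\mid\mathbf y,\tau,\xi_{-j}]$. The variable $\ell_j(\gamma_0)$ is the projection of $\gamma_{0j}$ on a subspace of $L^2(\mathbf y,\tau,\xi_{-j})$. Therefore

$$
\mathrm E\,\ell_j(\gamma_0)^2\le\mathrm E(\tau_j^2\mu_j^2).
$$

Given $(\tau,\xi_{-j})$, the model has a single unknown sign. Inequality (5) and Proposition 1, both with $p=1$, give

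$$
\mathrm E[\mu_j^2\mid\tau,\xi_{-j}]\le n\log(1+\tau_j^2/\sigma^2)\le n\tau_j^2/\sigma^2.
$$

It follows that $r_j\le\rho$ for all $j$.

Fix a group, and let $B_j$ indicate that variable $j$ belongs to it. Lemma 1 applies with $q_j=1/N$ and $\delta=N\rho$. The resulting vector $U$ is supported on the group, and it is a function of $\mathbf y$ and the assignment. In particular, it is independent of $\gamma_0$ given $\mathbf y$. Hence

$$
\mathrm E\{x^T(U-\gamma_0)\}^2=\mathrm E\{x^T(U-\bar\gamma)\}^2+\mathrm E\{x^T(\gamma_0-\bar\gamma)\}^2\le(1+N\rho)\,\mathrm E\{x^T(\gamma_0-\bar\gamma)\}^2.
$$

The last expectation is the smallest error of any method at $x$. ∎

### B.2 Proof of Proposition 2

In both parts, $\mathrm{PE}(\hat\gamma)=\mathrm{PE}^*+\mathrm E\|\hat\gamma-\bar\gamma\|_\Sigma^2$, where $\bar\gamma$ is the posterior mean. Let $J_i$ denote block $i$.

**Part (a).** We have $y_i=g_i+\epsilon_i$ with $g_i=M^{-1/2}\sum_{j\in J_i}\xi_j$. Put $\mu_i=\mathrm E[g_i\mid y_i]$. Comparison with the linear estimate $y_i/2$ gives $\mathrm E\mu_i^2\ge1/2$, and Jensen's inequality gives $\mathrm E\mu_i^4\le\mathrm Eg_i^4\le3$.

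By exchangeability, $\bar\gamma_j=\mu_i/\sqrt{pM}$ for $j\in J_i$. Keeping only the coordinates where $\hat\gamma_j=0$, and using the Cauchy–Schwarz inequality twice,

$$
\mathrm E\|\hat\gamma-\bar\gamma\|_2^2\ge\frac1{pM}\sum_{j=1}^p\left\{\frac12-\sqrt{3\,\mathrm P(\hat\gamma_j\ne0)}\right\}\ge\frac1M\left(\frac12-\sqrt{\frac{3s}p}\right)=\frac n{192s}.
$$

Finally, $\mathrm{PE}^*\le\mathrm E\|\gamma_0\|_2^2=1$.

**Part (b).** Put $a=\sqrt{n/s}$ and $c=2/\{\pi(1+\sigma^2)\}$. The block sums $g_i=(X\gamma_0)_i$ are independent standard Gaussian variables, and $\mathrm E[g_i\mid y_i]=y_i\sqrt c$. Thus $\bar\gamma_j=y_i\sqrt c/M$ for $j\in J_i$.

Suppose that $\hat\gamma$ has $s_i\ge1$ non-zero entries in $J_i$, and let $t$ be the sum of $\hat\gamma_j-\bar\gamma_j$ over these entries. The contribution of the block to $\|\hat\gamma-\bar\gamma\|_\Sigma^2$ is at least

$$
a\left\{t-y_i\sqrt c\left(1-\frac{s_i}M\right)\right\}^2+\frac{t^2}{s_i}\ \ge\ \frac{ca\,(1-s_i/M)^2}{1+as_i}\ \ge\ c\left(\frac a{1+as_i}-\frac2M\right).
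$$

The final bound also holds if $s_i=0$. It is convex and decreasing in $s_i$, so Jensen's inequality gives

$$
\mathrm E\|\hat\gamma-\bar\gamma\|_\Sigma^2\ge nc\left(\frac a{1+as/n}-\frac2M\right).
$$

We have $\mathrm{PE}^*\le\mathrm E\|\gamma_0\|_\Sigma^2=n(1+a)$ and

$$
\frac{a}{(1+a)(1+as/n)}=\frac n{(\sqrt n+\sqrt s)^2}.
$$

This proves the first inequality.

For the second, $\mathcal I\le I(\gamma_0;\mathbf y)=nI(g_1;y_1)$. The outcome $y_1$ is a fair sign. Its mean given $g_1$ is $\mu=2\Phi(g_1/\sigma)-1$, where $\Phi$ is the standard normal distribution function, and $|\mu|\le\sqrt{2/\pi}\,|g_1|/\sigma$. By (6),

$$
2I(g_1;y_1)\le\mathrm E(\mu^2+\mu^4)\le\frac2{\pi\sigma^2}+\frac{12}{\pi^2\sigma^4}\le\frac2{\pi\sigma^2}\left(1+\frac2{\sigma^2}\right).
$$

∎
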